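# Minimax-Optimal Q-Learning for Robust Average-Reward Reinforcement Learning without Ergodicity or Radius Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider model-free estimation of the optimal $Q$-function of a robust average-reward Markov decision process (MDP) under contamination, total-variation (TV), and Wasserstein uncertainty. Xu, Ganesh and Aggarwal obtained an $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexity, with an unquantified constant, under ergodicity, an overlap condition, and restrictions on the radius. We remove all three hypotheses and determine the leading term up to logarithms. For every nominal kernel and every positive radius, a variance-reduced $Q$-learning method reaches accuracy $\epsilon$ with
$$\tilde{\mathcal O}\big(SA\,\kappa^2\,[(H+\theta H^2)\epsilon^{-2}+\Lambda^2]\big)$$
samples. Here $H$ is the optimal bias span, $\kappa$ is the condition number of the Bellman equation, which we prove is finite, and $\theta$ bounds the probability mass that the adversary can move. The factor $\Lambda$ depends only on the Wasserstein transport cost and equals one for contamination and TV. The method stores $\tilde{\mathcal O}(SA)$ numbers and uses neither $\kappa$ nor $H$. A lower bound for adaptive algorithms matches the leading term. In terms of mixing time, the worst-case complexity is cubic for contamination and TV but quartic for Wasserstein uncertainty. The greedy policy is $\epsilon$-optimal after $\tilde{\mathcal O}(SA[(H+\theta H^2)\epsilon^{-2}+\Lambda^2\kappa^2])$ samples.

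## 1 Introduction

A policy trained in a simulator must eventually act in an environment that the simulator only approximates. Robust reinforcement learning (RL) accounts for this mismatch by evaluating each policy against the worst transition law near the nominal one. For systems that run indefinitely, such as queues and inventories, the natural score is the long-run average reward.

Without discounting, the robust Bellman operator is in general only nonexpansive. Xu, Ganesh and Aggarwal [1] recover a contraction in a specially built semi-norm. They deduce that robust $Q$-learning has mean-square error $\epsilon^2$ after $\tilde{\mathcal O}(SA\,C_Q\,t_{\rm mix}^2\epsilon^{-2})$ samples. Their theorem requires ergodic nominal chains, a uniform overlap along all sequences of policies, and, for TV and Wasserstein sets, a small radius. The constant $C_Q$ depends on the semi-norm and is not bounded explicitly.

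We show that the same estimation problem can be solved without these hypotheses, and that a model-free method attains its optimal sample complexity.

### 1.1 Challenges and Contributions

There are three obstacles. First, a Wasserstein adversary can disconnect an ergodic chain, so that no contraction exists (Example 4.3). Second, recursive variance reduction relies on cancellation among unbiased increments, whereas empirical support functions are biased. Third, the noise is generated by the nominal kernel but propagated by a worst-case kernel. Our results are the following.

- **An error bound for every instance.** The distance to the set of Bellman solutions is at most a finite multiple $\kappa$ of the Bellman residual (Theorem 4.2). Under the hypotheses of [1], $\kappa=\mathcal O(t_{\rm mix})$.
- **Robust $Q$-learning with no structural assumption.** Theorem 4.4 gives the bound in the abstract, with high probability and in mean square. The proof uses a dimension-free bound for differences of Wasserstein support functions, a clipped recursion that tolerates bias, and a variance bound that needs no mixing.
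- **A matching lower bound.** The term $SA\kappa^2(H+\theta H^2)\epsilon^{-2}$ is necessary, even for adaptive and model-based methods (Theorem 4.5).
- **Policy learning.** The same run returns a near-optimal policy, with a leading term that does not involve $\kappa$ (Theorem 5.1).

## 2 Related Work

**Robust average-reward RL.** Wang et al. [2] proved asymptotic convergence of robust $Q$-learning. To our knowledge, [1] is the best previous finite-sample result for the optimal robust $Q$-function under these three sets. Other results concern policies:

- The actor–critic of [1] uses $\tilde{\mathcal O}((SA)^2\epsilon^{-2})$ samples for TV and Wasserstein sets.
- Roch, Atia and Wang [3] give a model-free Halpern method with quadratic dependence on a bias span.
- Yang, Chen and Chi [4] determine the minimax rate for TV sets by model-based methods. The expression $H+\delta H^2$ appears in their work.
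- Lu, Chen and Si [5] treat TV and Wasserstein sets of any positive radius. Their model-based method uses $\tilde{\mathcal O}(SAp_\wedge^{-2}H^2\epsilon^{-2})$ samples, where $p_\wedge$ is the smallest positive nominal probability.

**Non-robust average-reward RL.** We take the condition number $\kappa$ from Kar et al. [6] and Zurek and Chen [7], who prove it finite for weakly communicating MDPs. The latter learn a policy with $\tilde{\mathcal O}(SA[H\epsilon^{-2}+\kappa^2\epsilon^{-1}])$ samples. For the $Q$-function of a unichain MDP, [7] and Chen et al. [8] obtain bounds cubic in a uniform deviation or averaging time, and [8] proves a matching nonadaptive lower bound. At radius zero, our results extend these cubic bounds to $\kappa^2H$ for all weakly communicating MDPs. They also reduce the term $\kappa^2\epsilon^{-1}$ to $\kappa^2$.

**Techniques.** We use the reference batch of variance-reduced $Q$-learning [9], which was adapted to KL uncertainty in [10]. Halpern iteration with sampled differences comes from [11], and restarting it under an error bound appears in [7]. Organizing partial sums by a binary counter is an idea from differential privacy, used for variance reduction in [12]. Our variance argument descends from the total-variance method of [13].

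## 3 Setting

The MDP has $S\ge2$ states, $A$ actions, and a known reward $r\in[0,1]^{SA}$. A generative model returns independent samples from any row $\tilde P_s^a$ of the unknown nominal kernel. Throughout, $\|x\|=\max x-\min x$ is the **span semi-norm**. Inequalities, squares and square roots of vectors are entrywise. The letter $C$ denotes universal constants, and $\tilde{\mathcal O}$ hides only such constants and logarithms.

The uncertainty set is $\mathcal P=\prod_{s,a}\mathcal U(\tilde P_s^a)$. For a distribution $P$, viewed as a row vector, let
$$\sigma(P,V)=\min_{p\in\mathcal U(P)}pV .$$
We write $\sigma(V)$ for the vector with entries $\sigma(\tilde P^a_s,V)$, and $\operatorname{Var}(V)$ for the vector of variances of $V$ under the nominal rows.

**Contamination Uncertainty Set.** Here $\mathcal U(P)=\{(1-\delta)P+\delta q:q\text{ a distribution}\}$ with $\delta\le1$. We set $\theta=\delta$ and $\Lambda=1$. The case $\delta=0$ is the non-robust problem.

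**Total Variation Uncertainty Set.** Here $\mathcal U(P)=\{p:\frac12\|p-P\|_1\le\delta\}$ with $0<\delta\le1$. This is the next model with the discrete metric and $l=1$, so again $\theta=\delta$ and $\Lambda=1$.

**Wasserstein Distance Uncertainty Set.** Given a metric $d$, an order $l\ge1$ and a radius $\delta>0$, put $c=d^{\,l}$ and $b=\delta^l$. Then $\mathcal U(P)$ consists of the distributions $P\Gamma$, where $\Gamma$ is a stochastic matrix with $\sum_{x,y}P(x)\Gamma(x,y)c(x,y)\le b$. Linear programming duality gives
$$\sigma(P,V)=\max_{\lambda\ge0}\{PV^\lambda-\lambda b\},\qquad V^\lambda(x)=\min_y\{V(y)+\lambda c(x,y)\}.\tag{1}$$
Let $c_{\min}$ and $c_{\max}$ be the smallest and largest positive costs. Let $c_{\rm gap}$ be the smallest positive value of $|c(x,y)-c(x,y')|$. We set
$$\theta=\min\{1,b/c_{\min}\},\qquad \Lambda=c_{\max}/c_{\rm gap}.$$
For an unweighted graph metric with $l=1$, $\Lambda$ is the diameter of the graph.

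In all three models, $\mathcal U(P)$ is a polytope whose members lie within TV distance $\theta$ of $P$.

The robust gain $g^\pi(s)$ is the infimum, over sequences of kernels in $\mathcal P$, of the lower limit of the expected average reward from $s$. Let $g^*(s)=\sup_\pi g^\pi(s)$.

For comparison with earlier work, consider the chains induced by a kernel in $\mathcal P$ and a stationary randomized policy. The mixing time of such a chain $N$ is the least $t$ for which all rows of $N^t$ are within TV distance $1/4$ of one stationary distribution. Its averaging time [8] is defined in the same way with $t^{-1}\sum_{k<t}N^k$. The suprema over these chains are $t_{\rm mix}$ and $t_{\rm avg}$. Neither is assumed finite.

## 4 Robust $Q$-learning

### 4.1 Optimal robust Bellman equation

Let $V_Q(s)=\max_aQ(s,a)$. For a deterministic policy $\pi$, define
$$\mathbf TQ=r+\sigma(V_Q),\qquad \mathbf T^\pi Q=r+\sigma\big(Q(\cdot,\pi(\cdot))\big).$$
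The usual telescoping argument shows that, for all $Q$ and $s$,
$$g^*(s)\le\max(\mathbf TQ-Q),\qquad g^\pi(s)\ge\min(\mathbf T^\pi Q-Q).\tag{2}$$
For the first inequality, the adversary plays the kernel that minimizes against $V_Q$.

Define the residual, the solution set and the distance to it by
$$R(Q)=\|\mathbf TQ-Q\|,\qquad\mathcal Q^*=\{Q:R(Q)=0\},\qquad\operatorname{dist}(Q)=\min_{Q^*\in\mathcal Q^*}\|Q-Q^*\|.$$
By (2), if $Q^*\in\mathcal Q^*$, then $g^*$ is constant, $\mathbf TQ^*=Q^*+g^*\mathbf 1$, and every policy greedy for $Q^*$ is optimal. The following representation is also used in [1].

**Lemma 4.1.** For any $Q,Q'$ there are $P\in\mathcal P$ and a randomized policy matrix $\Pi\in\mathbb R^{S\times SA}$ such that $\mathbf TQ'-\mathbf TQ=P\Pi(Q'-Q)$. The same holds for $\mathbf T^\pi$. In particular, both operators are nonexpansive in the span semi-norm and in the sup norm.

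*Proof.* The number $V_{Q'}(s)-V_Q(s)$ lies between the extremes of $(Q'-Q)(s,\cdot)$, which defines $\Pi$. For $\mathbf T^\pi$, take the matrix of $\pi$. Each entry of $\sigma(V')-\sigma(V)$ lies between the extremes of $p(V'-V)$ over a convex row set, which defines $P$. ∎

### 4.2 Error bound for the optimal robust Bellman operator

Let $\kappa$ be the smallest number in $[1,\infty]$ such that
$$\operatorname{dist}(Q)\le\kappa R(Q)\quad\text{for all }Q,\tag{3}$$
and put
$$H=\max\Big\{1,\min_{Q^*\in\mathcal Q^*}\|Q^*\|\Big\},\qquad\Sigma=H+\theta H^2 .$$
Taking $Q=0$ in (3) shows that $H\le\kappa$.

**Theorem 4.2.** Let the nominal kernel be arbitrary and let $\delta>0$.

1. The set $\mathcal Q^*$ is nonempty and $\kappa<\infty$.
2. For contamination and TV sets, $\kappa\le1/\delta$. Hence $\Sigma\le2H$.
3. If $t=\min\{t_{\rm mix},t_{\rm avg}\}$ is finite, the solution is unique up to constants and $\kappa\le2(t+1)$. This part also holds for $\delta=0$.

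*Proof sketch.* The adversary can always send some mass to the worst state, so the residual grows linearly at infinity. The operator is piecewise affine, and Hoffman's bound applies on each piece that contains a solution. Appendix A.1 gives the details. ∎

Existence of a solution is known [5], and part 3 follows the non-robust argument of [7]. The hypotheses of [1] imply $t_{\rm mix}<\infty$. The next example shows that their contraction theorem cannot be extended to all radii.

**Example 4.3.** Take one action and four states $u_1,w_1,u_2,w_2$, with reward $0$ at $u_i$ and $1$ at $w_i$. From $u_i$ the chain moves uniformly to $\{u_i,w_i\}$, while $w_1\to u_2$ and $w_2\to u_1$. This chain is irreducible and aperiodic, so it satisfies the ergodicity and overlap assumptions of [1].

Let $d(u_i,w_i)=1$, let all other distances be $2$, and take $l=1$ and $\delta=1/2$. For every $t\in[0,1/2]$, the vector
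$$(Q(u_1),Q(w_1),Q(u_2),Q(w_2))=(0,\;1+3t/4,\;t,\;1)$$
solves the Bellman equation with gain $0$. Indeed, in row $u_i$ the adversary returns all the mass of $w_i$ to $u_i$, and in row $w_1$ it moves mass $1/4$ to $u_1$. Thus $\mathbf T$ is not a contraction in any semi-norm whose kernel is the constants.

### 4.3 Simulation-based robust $Q$-learning

Given a batch size $n$ and a failure probability $\omega\in(0,1)$, let
$$\iota=\log(2SAn/\omega),\qquad J=\lceil\log_2n\rceil,\qquad K=\Big\lfloor\frac{\sqrt n}{C_0\Lambda\,\iota^{5/2}}\Big\rfloor .$$
The universal constant $C_0$ is fixed in Appendix A.2. We take $n$ large enough that $K\ge1$. In the algorithm, $\hat\sigma$ is the support function computed from the empirical rows just drawn.

> **Algorithm 1: Variance-Reduced Robust Average-Reward $Q$-Learning**
>
> **Input:** $n$, $\omega$, anchor pair $(s_0,a_0)$. Set $X_0=0$.
>
> For $j=0,\dots,J-1$:
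>
> 1. Set $Q_0=X_j$. Draw $n$ samples per pair and set $B_0=\tilde B_0=r+\hat\sigma(V_{Q_0})$.
> 2. For $k=1,\dots,K$:
>    - Set $Q_k=\frac{2}{k+2}Q_0+\frac{k}{k+2}B_{k-1}$.
>    - Write $k=2^vo$ with $o$ odd, and put $k^-=k-2^v$.
>    - Draw $m_k=\lceil n/o^2\rceil$ fresh samples per pair. Using this batch in both terms, set $\tilde B_k=\tilde B_{k^-}+\hat\sigma(V_{Q_k})-\hat\sigma(V_{Q_{k^-}})$.
>    - Let $I_k=[\min(Q_k-Q_{k-1}),\max(Q_k-Q_{k-1})]$. Let $B_k(s,a)$ be the projection of $\tilde B_k(s,a)$ onto the interval $B_{k-1}(s,a)+I_k$.
> 3. Set $X_{j+1}=Q_K-Q_K(s_0,a_0)\mathbf 1$.
>
> **Return** $\hat Q=X_J$.

Each $\tilde B_k$ contains only logarithmically many sampled differences, so their biases need not cancel. The projection enforces $\|B_k-B_{k-1}\|\le\|Q_k-Q_{k-1}\|$, as the exact operator would.

Since $\sum_oo^{-2}<\infty$, the algorithm draws $\mathcal O(SAn\log^2n)$ samples. After step $k$ it needs only the tables indexed by $k,k^-,(k^-)^-,\dots,0$. Empirical rows are formed one at a time and then discarded. The working memory is therefore $\mathcal O(SA\log n)$.

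**Theorem 4.4.** Let $\delta>0$ and let the nominal kernel be arbitrary. If $n\ge C\Lambda^2\kappa^2\iota^5$, then with probability at least $1-\omega$,
$$\operatorname{dist}(\hat Q)\le C\kappa\sqrt{\Sigma\iota/n}.$$
For $\omega=n^{-2J-1}$, the same bound holds for $(\mathbb E\operatorname{dist}(\hat Q)^2)^{1/2}$. Consequently, accuracy $\epsilon$ in either sense is reached with
$$\tilde{\mathcal O}\Big(SA\,\kappa^2\Big[\frac{H+\theta H^2}{\epsilon^2}+\Lambda^2\Big]\Big)$$
samples. These conclusions also hold for $\delta=0$ if the MDP is weakly communicating.

If the nearest solution $Q^*$ is anchored at $(s_0,a_0)$, then $\|\hat Q-Q^*\|_\infty\le\operatorname{dist}(\hat Q)$. Under the hypotheses of [1] this solution is unique, and we obtain the same guarantee $\mathbb E\|\hat Q-Q^*\|_\infty^2\le\epsilon^2$ as that paper.

*Proof sketch.* Within an epoch, the error $\xi$ of the reference batch acts as a fixed change of reward, and the inner loop reduces the residual of $\mathbf T+\xi$. Entries of $\xi$ may have size $H/\sqrt n$. A variance argument shows that, after a small change of $Q$, their effect on the residual is only about $\sqrt{\Sigma/n}$. The error bound (3) then gives
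$$\operatorname{dist}(X_{j+1})\le C\kappa\big(\operatorname{dist}(X_j)/K+\sqrt{\Sigma\iota/n}\big).$$
The full proof is in Appendix A.2. ∎

### 4.4 Lower bound

**Theorem 4.5.** Let $\kappa_0\ge H_0\ge16$, $0<\epsilon\le H_0/5000$, $A\ge1$, and $S=3G+1$ with $G\ge1$. Consider either of the following models.

- **(i)** Contamination or TV uncertainty with radius $\delta\le1/(20\kappa_0)$.
- **(ii)** Wasserstein uncertainty of any order with any prescribed $\theta\in(0,1/2]$, for the metric and radius of Appendix A.3. These have $\Lambda=\max\{4,20\theta\kappa_0\}$.

There is a finite family of instances with ergodic nominal chains, $\kappa\le\kappa_0$, $H\le H_0$ and $t_{\rm mix}\le2\kappa_0$ that has the following property. Any algorithm, possibly adaptive, that achieves $\operatorname{dist}(\hat Q)\le\epsilon$ with probability at least $3/4$ on every member uses at least
$$\frac{SA\,\kappa_0^2\,(H_0+\theta H_0^2)}{C\epsilon^2}$$
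samples in expectation on some member.

*Proof sketch.* The instance consists of blocks that switch between rewards $0$ and $1$ at rate $1/H_0$ and are left at rate about $1/\kappa_0$. Changing one switching probability by $\Delta$ changes the solution by order $\kappa_0H_0\Delta$. In case (ii), we add mass $\theta$ to that probability. The adversary removes this mass again, but it increases the sampling variance. See Appendix A.3. ∎

The two theorems match up to logarithms for $\epsilon\le\sqrt\Sigma/(C\Lambda)$. By Theorem 4.2(2), the restriction on $\delta$ in (i) loses only a constant factor in $\kappa_0$.

Now take $H_0=\kappa_0$ and consider instances with $t_{\rm mix}\le t$. For small $\epsilon$, the minimax sample complexity is

- $\tilde\Theta(SA\min\{t,1/\delta\}^3\epsilon^{-2})$ for contamination and TV, when $\min\{t,1/\delta\}\ge320$;
- $\tilde\Theta(SA\,t^3(1+\theta t)\epsilon^{-2})$ for Wasserstein sets with the worst metric, when $t\ge32$ and $\theta\le1/2$.

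## 5 Policy Learning

A good policy can be learned from fewer samples than an accurate $Q$-function, and no separate actor is needed.

**Theorem 5.1.** In the setting of Theorem 4.4, let $\hat\pi$ be greedy for $\hat Q$. For every $n$ with $K\ge1$, the following holds with probability at least $1-\omega$. For all $s$,
$$g^*-g^{\hat\pi}(s)\le CH/K,$$
and if $n\ge C\Lambda^2\kappa^2\iota^5$, then also
$$g^*-g^{\hat\pi}(s)\le C\sqrt{\Sigma\iota/n}.$$
Hence, for $\epsilon\le1$, an $\epsilon$-optimal robust policy is obtained from
$$\tilde{\mathcal O}\Big(SA\Big[\frac{H+\theta H^2}{\epsilon^2}+\Lambda^2\min\Big\{\kappa,\frac H\epsilon\Big\}^2\Big]\Big)$$
samples.

*Proof sketch.* Apply the variance argument to both $\mathbf T$ and $\mathbf T^{\hat\pi}$ in the last epoch, and use (2). See Appendix B. ∎

Compared with the actor–critic of [1], the leading term is linear rather than quadratic in $SA$. Compared with the Wasserstein bound of [5], it has no factor $p_\wedge^{-2}$, and no model is stored.

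## 6 Conclusion

The optimal robust $Q$-function can be learned without a model, at the minimax rate, for every nominal kernel and every positive radius. Some limitations remain. The method uses batches and a generative model. It runs without $\kappa$ and $H$, but choosing $n$ for a prescribed accuracy requires bounds on them. The Wasserstein lower bound concerns a worst-case metric, and we do not know whether the factor $\Lambda^2$ in the lower-order term is necessary.

## A Missing Proofs for Section 4

### A.1 Proof of Theorem 4.2

**Part 1.** Let $\theta_0=\delta$ for contamination, and $\theta_0=\min\{1,b/c_{\max}\}$ otherwise. The set $\mathcal U(P)$ contains $(1-\theta_0)P+\theta_0q$ for every distribution $q$. Hence
$$\min V\le\sigma(P,V)\le(1-\theta_0)\max V+\theta_0\min V .$$
It follows that
$$\|\mathbf TQ\|\le1+(1-\theta_0)\|Q\|,\qquad R(Q)\ge\theta_0\|Q\|-1.\tag{4}$$
Work modulo constants, where the span is a norm. By (4), $\mathbf T$ maps the ball of radius $1/\theta_0$ into itself. Brouwer's theorem gives a solution in this ball.

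Fix a greedy action at each state and a minimizing vertex of each row set. The vectors $Q$ for which these choices are valid form a closed polyhedron on which $\mathbf T$ is affine. Finitely many such polyhedra cover the space.

On a polyhedron that contains a solution, Lemma C.1 gives (3) with a finite constant. On any other, $R$ is continuous and positive, and it is coercive by (4). It therefore has a positive minimum $R_0$ there, and
$$\operatorname{dist}(Q)\le\|Q\|+\frac1{\theta_0}\le\frac{R(Q)+2}{\theta_0}\le\frac{1+2/R_0}{\theta_0}R(Q).$$
Taking the largest of these finitely many constants proves $\kappa<\infty$.

**Part 2.** Consider $\sigma(P,V)-\delta\min V$. It equals $(1-\delta)PV$ for contamination, and $\min\{qV:0\le q\le P,\ q\mathbf 1=1-\delta\}$ for TV. Both expressions are monotone in $V$ and increase by $(1-\delta)z$ when a constant $z$ is added to $V$. The term $\delta\min V$ is common to all rows. Thus $\mathbf T$ contracts the span by the factor $1-\delta$, and
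$$\|Q-Q^*\|\le R(Q)+(1-\delta)\|Q-Q^*\|.$$
So $H\le\kappa\le1/\delta$, and $\theta H\le1$.

**Part 3.** A solution $Q^*$ exists, also for $\delta=0$, because the MDP is then unichain. Put $z=Q-Q^*$. Lemma 4.1 gives $R(Q)=\|z-Mz\|$ with $M=P\Pi$. Hence $\|z-M^kz\|\le kR(Q)$ for all $k$.

Since $M^{k+1}=P(\Pi P)^k\Pi$, some convex combination $N$ of $M,\dots,M^{t+1}$ has all its rows within TV distance $1/2$ of one another. Therefore
$$\|z\|\le\|z-Nz\|+\|Nz\|\le(t+1)R(Q)+\|z\|/2 .$$
This proves the bound on $\kappa$. Taking $R(Q)=0$ gives uniqueness. ∎

### A.2 Proof of Theorem 4.4

The only structural facts we use are that $\mathcal Q^*$ is nonempty and that (3) holds with $\kappa<\infty$. For weakly communicating MDPs with $\delta=0$, this is Proposition 4.2 of [7].

#### A.2.1 Sampling errors

In the next two lemmas, $\hat P$ is the empirical distribution of $m$ independent samples from $P$, the vectors $V,V'$ are fixed, and $t\ge1$.

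**Lemma A.1.** With probability at least $1-(2m+4)e^{-t}$,
$$|\sigma(\hat P,V)-\sigma(P,V)|\le C\sqrt{\frac{(\operatorname{Var}_P(V)+\theta\|V\|^2)\,t}{m}}+\frac{C\|V\|t}{m}.$$

*Proof.* Bernstein's inequality controls $(\hat P-P)V$, which settles contamination. In the other cases put $h=\|V\|$, and assume $h>0$. By (1),
$$\psi:=PV-\sigma(P,V)=\min_{\lambda\ge0}f_\lambda,\qquad f_\lambda=\lambda b+P(V-V^\lambda).$$
We have $0\le\psi\le\theta h$. Define $\hat\psi$ and $\hat f_\lambda$ in the same way from $\hat P$.

The vector $V-V^\lambda$ takes values in $[0,h]$ and is nonincreasing in $\lambda$. Both minima are therefore attained in $[0,h/b]$. Rounding a minimizer up to the grid $\{ih/(bm):0\le i\le m\}$ increases its value by at most $h/m$.

The variance of $V-V^\lambda$ under $P$ is at most $hf_\lambda$. Put $a=2ht/m$. Bernstein's inequality and a union bound give, at all grid points,
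$$|\hat f_\lambda-f_\lambda|\le\sqrt{af_\lambda}+a\le(f_\lambda-\psi)+\sqrt{a\psi}+2a .$$
Thus $\hat f_\lambda\ge\psi-\sqrt{a\psi}-2a$ on the whole grid. At the best grid point for $P$, we have $\hat f_\lambda\le\psi+2h/m+\sqrt{a\psi}+2a$. Hence $|\hat\psi-\psi|\le\sqrt{a\theta h}+3a$. ∎

**Lemma A.2.** With probability at least $1-e^{-t}$,
$$\big|[\sigma(\hat P,V')-\sigma(\hat P,V)]-[\sigma(P,V')-\sigma(P,V)]\big|\le C\Lambda\|V'-V\|\sqrt{t/m}.$$

*Proof.* For contamination this is Hoeffding's inequality. In the other cases write $\sigma_b$ to show the budget, and put $U=V'-V$.

*Step 1: sensitivity to the budget.* We claim that, for any $P,V,V'$, the function
$$b\mapsto\sigma_b(P,V')-\sigma_b(P,V)$$
is $\|U\|/c_{\rm gap}$-Lipschitz on $[0,\infty)$.

This function is continuous and piecewise affine. For all but finitely many $b$, the maximizers $\lambda,\lambda'$ in (1) for $V,V'$ are unique, and the derivative is $\lambda-\lambda'$. Suppose that $\lambda'-\lambda>\|U\|/c_{\rm gap}$. Choose $\lambda<\lambda_1<\lambda_2<\lambda'$ with $\lambda_2-\lambda_1>\|U\|/c_{\rm gap}$.

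For each $x$, let $y_1$ minimize $V(y)+\lambda_1c(x,y)$, and let $y_2$ minimize $V'(y)+\lambda_2c(x,y)$. Put $c_i(x)=c(x,y_i)$. Adding the two optimality inequalities gives
$$(\lambda_2-\lambda_1)\big(c_2(x)-c_1(x)\big)\le U(y_1)-U(y_2)\le\|U\|.$$
So $c_2(x)-c_1(x)<c_{\rm gap}$, which forces $c_2(x)\le c_1(x)$.

On the other hand, $Pc_1-b$ is a supergradient of the concave dual objective for $V$ at a point to the right of its unique maximizer. It is therefore negative. Likewise $Pc_2-b$ is positive. This contradicts $c_2\le c_1$. Exchanging $V$ and $V'$ completes the proof of the claim.

*Step 2: transferring an optimal plan.* For $z\in[0,1]$ let $V_z=V+zU$. Choose a plan $\Gamma_z$ that is optimal for $(P,b,V_z)$, deterministic, and piecewise constant in $z$. Define
$$k_z(x)=\sum_y\Gamma_z(x,y)c(x,y)\in[0,c_{\max}],\qquad b_z=b+(\hat P-P)k_z\ge0 .$$
By complementary slackness, there is $\lambda\ge0$ with $\lambda(b-Pk_z)=0$ such that $\Gamma_zV_z+\lambda k_z=V_z^\lambda$ on the support of $P$. The support of $\hat P$ is contained in that of $P$, and $b_z-\hat Pk_z=b-Pk_z$. Hence $\Gamma_z$ is feasible for $(\hat P,b_z)$, and
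$$\hat P\Gamma_zV_z=\hat PV_z^\lambda-\lambda b_z .$$
By (1), $\Gamma_z$ is optimal for $(\hat P,b_z,V_z)$. Consequently, for every real $\eta$,
$$\sigma_{b_z}(\hat P,V_{z+\eta})-\sigma_{b_z}(\hat P,V_z)\le\eta\,\hat P\Gamma_zU .$$
By Step 1, replacing $b_z$ by $b$ changes the left side by at most $|\eta|\,\|U\|\,|b_z-b|/c_{\rm gap}$. Letting $\eta\to0$ from both sides gives, for almost every $z$,
$$\Big|\frac{d}{dz}\sigma_b(\hat P,V_z)-\hat P\Gamma_zU\Big|\le\frac{\|U\|\,|b_z-b|}{c_{\rm gap}}.$$
Also $\frac d{dz}\sigma_b(P,V_z)=P\Gamma_zU$ almost everywhere. The quantity in the lemma is therefore at most
$$\int_0^1\Big(|(\hat P-P)\Gamma_zU|+\frac{\|U\|}{c_{\rm gap}}|(\hat P-P)k_z|\Big)\,dz .$$
The vectors $\Gamma_zU$ and $k_z$ are deterministic, with spans at most $\|U\|$ and $c_{\max}$. By Minkowski's inequality and Lemma C.2, the integral has $L^t$ norm at most $C\Lambda\|U\|\sqrt{t/m}$. Markov's inequality finishes the proof. ∎

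#### A.2.2 Absorbing the reference error

**Lemma A.3.** Let $\|Q\|\le5H$, and suppose that $|\zeta|\le\beta\sqrt{\operatorname{Var}(V_Q)}+\alpha$ for scalars $\alpha,\beta\ge0$. Let $\mathbf F$ be either $\mathbf T$ or $\mathbf T^\pi$, where $\pi$ is greedy for $Q$. Then there is a vector $u$ with
$$\mathbf F(Q+u)-(Q+u)=\mathbf TQ-Q-\zeta+u/H,\tag{5}$$
$$\|u\|_\infty/H\le\alpha+C\beta\sqrt{(1+R(Q))\,\Sigma}+3\beta^2H.\tag{6}$$

*Proof.* Let $\gamma=H/(H+1)$. Let $u$ be the fixed point of the sup-norm contraction
$$u\mapsto\gamma\big(\mathbf F(Q+u)-\mathbf FQ+\zeta\big).$$
Since $\mathbf FQ=\mathbf TQ$, this gives (5).

Shift $Q$ so that $0\le Q\le h:=5H$, and write $V=V_Q$. The vector $Q-\sigma(V)=r-(\mathbf TQ-Q)$ has span at most $1+R(Q)$, and it is nonpositive at a minimizer of $Q$. Hence
$$Q^2-\sigma(V)^2\le2h(1+R(Q)).\tag{7}$$

Let $\Pi$ be the selection matrix of $\pi$. Let $\Pi'$ be the deterministic selection used by $\mathbf F$ at $Q+u$, and put $V'=\Pi'(Q+u)$. For both choices of $\mathbf F$ we have $V'\ge V+\Pi u$. Let $P_+,P_-\in\mathcal P$ attain $\sigma(V)$ and $\sigma(V')$, respectively. Then
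$$P_-\Pi u\le\sigma(V')-\sigma(V)\le P_+\Pi'u-P_+(V-\Pi'Q).$$
Define
$$M_+=P_+\Pi',\quad G_+=P_+(V-\Pi'Q)\ge0,\qquad M_-=P_-\Pi,\quad G_-=0 .$$
For either sign, the fixed-point equation gives
$$\pm u\le\gamma\big(M_\pm(\pm u)+|\zeta|-G_\pm\big).\tag{8}$$

Fix a sign and drop the subscripts. Then $PV^2\le MQ^2+2hG$ and $PV\ge\sigma(V)\ge0$. Each row of $P$ is within TV distance $\theta$ of the nominal row, so $\operatorname{Var}(V)\le PV^2-(PV)^2+\theta h^2$. Together with (7), this yields
$$\operatorname{Var}(V)\le(M-I)Q^2+2hG+2h(1+R(Q))+\theta h^2 .$$

The matrix $W=(1-\gamma)(I-\gamma M)^{-1}$ is stochastic and satisfies $W(M-I)=(W-I)/H$. In particular, $W(M-I)Q^2\le h^2/H$. By (8) and Jensen's inequality,
$$\pm\frac uH\le W(|\zeta|-G)\le\alpha+\beta\sqrt{\frac{h^2}H+2h(1+R(Q))+\theta h^2}+\beta\sqrt{2h\,WG}-WG .$$
The last two terms sum to at most $\beta^2h/2$. This proves (6). ∎

#### A.2.3 One epoch

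For a given epoch, write
$$x=Q_0,\qquad y=Q_K,\qquad\xi=B_0-\mathbf Tx,\qquad D=\max_{0\le k\le K}\|B_k-x\|.$$
Apply Lemmas A.1 and A.2 to each batch, conditionally on the past, with $t=4\iota$. Since $J,K\le n$, the total failure probability is at most $nSA(3n+4)e^{-4\iota}\le\omega$.

Thus, for $\beta=C_1\sqrt{\iota/n}$ with a universal constant $C_1\ge1$, there is an event $\mathcal E$ of probability at least $1-\omega$ on which the following hold in every epoch.

- **(E1)** $|\xi|\le\beta\sqrt{\operatorname{Var}(V_x)}+\beta\sqrt\theta\,\|x\|+\beta^2\|x\|$.
- **(E2)** Every entry of the difference sampled at step $k$ has error at most $\Lambda\beta\sqrt{n/m_k}\,\|Q_k-Q_{k^-}\|$.

Put $\mu=6J\Lambda\beta$ and fix $C_0=576C_1$. Since $J\le2\iota$,
$$K\mu\le\frac1{24J}.\tag{9}$$
In particular $\beta\le1/K$, and (E1) gives $\|\xi\|\le6\beta\|x\|\le\mu\|x\|$.

**Lemma A.4.** On $\mathcal E$,
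$$\|y-x\|\le D,\qquad\|\mathbf Ty+\xi-y\|\le5D/K.\tag{10}$$
Moreover, for every vector $w$, with $\varrho_w=\|\mathbf Tw+\xi-w\|$,
$$D\le4\|x-w\|+4K\varrho_w,\qquad\|y-w\|\le\|x-w\|+2K(\varrho_w+\mu D).\tag{11}$$

*Proof.* *Increments.* Define $Q_{K+1}$ by the same update as the other iterates. Since $Q_k-x=\frac k{k+2}(B_{k-1}-x)$, we have $\|Q_k-x\|\le D$. Let $i_k=\|Q_k-Q_{k-1}\|$. The projection ensures $\|B_k-B_{k-1}\|\le i_k$, so
$$i_{k+1}\le\frac k{k+2}\,i_k+\frac{2\|B_k-x\|}{(k+2)(k+3)}.\tag{12}$$
Thus $(k+1)(k+2)i_{k+1}\le k(k+1)i_k+2D$. As $i_1\le D/3$, we obtain $i_k\le2D/(k+1)$.

It follows that $\|Q_k-Q_{k^-}\|\le3D/o$ for $k=2^vo$. Indeed, if $o=1$ then $k^-=0$. If $o\ge3$, the $2^v$ increments sum to at most $2^v\cdot2D/k^-=2D/(o-1)$.

*Tracking.* Put $Y_k=\mathbf TQ_k+\xi$, so that $B_0=Y_0$. By (E2) and $m_k\ge n/o^2$, each sampled difference has error at most $3\Lambda\beta D$. The map $k\mapsto k^-$ clears one binary digit, so $\tilde B_k$ contains at most $J$ sampled differences. Hence
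$$\|\tilde B_k-Y_k\|_\infty\le\mu D/2 .$$

We show by induction that the same bound holds for $B_k$. By Lemma 4.1, every entry of $Y_k-Y_{k-1}$ lies in $I_k$. Each entry of $B_{k-1}+Y_k-Y_{k-1}$ therefore lies in the projection interval, and by induction it is within $\mu D/2$ of $Y_k$. The projection of $\tilde B_k$ lies between $\tilde B_k$ and this point, so it is also within $\mu D/2$ of $Y_k$. In span,
$$\|B_k-\mathbf TQ_k-\xi\|\le\mu D.\tag{13}$$

*Conclusions.* We have
$$\|B_K-Q_K\|\le\|B_K-Q_{K+1}\|+i_{K+1}\le\frac{2D}{K+3}+\frac{2D}{K+2}.$$
With (9) and (13), this proves (10).

Next, (13) and nonexpansiveness give $\|B_k-w\|\le\|Q_k-w\|+\varrho_w+\mu D$. The iterate $Q_{k+1}$ is a convex combination of $x$ and $B_k$. By induction, for $k\le K$ both $\|Q_k-w\|$ and $\|B_k-w\|$ are at most
$$\|x-w\|+(K+1)(\varrho_w+\mu D).$$
This gives the second part of (11). It also gives $D\le2\|x-w\|+2K\varrho_w+2K\mu D$, and the first part follows from (9). ∎

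#### A.2.4 Formal derivation of Theorem 4.4

Work on $\mathcal E$ and assume for now only that $K\ge H$. Then $\beta H\le1$. Put $\rho=\sqrt{\Sigma\iota/n}$ and $e_j=\operatorname{dist}(X_j)$.

**Step 1: the iterates stay bounded.** Let $Q^\circ$ be a solution of smallest span. We claim that
$$\|X_j-Q^\circ\|\le(1+j/J)H .$$
This holds for $j=0$. If it holds for $x=X_j$, then $\|x\|\le3H$ and $\varrho_{Q^\circ}=\|\xi\|\le3\mu H$. By (9) and (11),
$$D\le9H,\qquad\|y-Q^\circ\|\le\|x-Q^\circ\|+24K\mu H\le\|x-Q^\circ\|+H/J .$$
This proves the claim. In every epoch we therefore have $e_j\le2H$ and $\|y\|\le3H$. By (10), also $R(y)\le5D/K+\|\xi\|\le46$.

By (E1) and the triangle inequality for standard deviations, every $Q$ satisfies
$$|\xi|\le\beta\sqrt{\operatorname{Var}(V_Q)}+\beta\|Q-x\|+C\rho.\tag{14}$$

**Step 2: a sharper bound on $D$.** Let $Q^*$ be a solution nearest to $x$, so $\|Q^*\|\le5H$. Apply Lemma A.3 at $Q^*$ with $\zeta=\xi$, using (14). We obtain $w=Q^*+u$ with
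$$\varrho_w=\|u\|/H\le C(\rho+\beta e_j).$$
Since $\|x-w\|\le e_j+\|u\|$, $H\le K$ and $K\beta\le1$, inequality (11) gives
$$D\le C(e_j+K\rho).\tag{15}$$

**Step 3: progress in one epoch.** Apply Lemma A.3 at $y$ with $\zeta=-\xi$. By (10), (14) and (15), the resulting vector $u$ satisfies
$$\mathbf T(y+u)-(y+u)=(\mathbf Ty+\xi-y)+u/H,\tag{16}$$
$$\|\mathbf Ty+\xi-y\|+\|u\|_\infty/H\le C(\rho+e_j/K).\tag{17}$$
Now use (3) and $H\le\kappa$:
$$e_{j+1}\le\|u\|+\kappa R(y+u)\le C_2\kappa(\rho+e_j/K),$$
where $C_2\ge1$ is universal.

The hypothesis $n\ge C\Lambda^2\kappa^2\iota^5$ ensures $K\ge2C_2\kappa$, and hence also $K\ge H$. Since $e_0\le H$,
$$e_j\le2^{-j}H+2C_2\kappa\rho.\tag{18}$$
Finally, $2^{-J}H\le H/n\le\kappa\rho$. This proves the high-probability bound.

**Step 4: mean-square error.** Inequality (12) holds on every sample path. Let $r_0=\|B_0-x\|\le1+2\|x\|$. Induction using (12) gives $i_k\le r_0$ and $\|B_k-x\|\le(k+1)r_0$. Thus $\|y-x\|\le Kr_0$, and
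$$1+2\|X_{j+1}\|\le(2K+1)(1+2\|X_j\|).$$
Since $2K+1\le n$, we always have $\operatorname{dist}(\hat Q)\le H+n^J$. For $\omega=n^{-2J-1}$, the complement of $\mathcal E$ therefore contributes at most $4H^2/n\le4\kappa^2\rho^2$ to the second moment. For this choice, $\iota=\mathcal O(\log(SA)+\log^2n)$. Solving for $n$ gives the stated sample complexity. ∎

### A.3 Proof of Theorem 4.5

**Construction.** Put
$$\nu=\frac1{H_0},\qquad q=\frac2{\kappa_0},\qquad\tau=\frac1{20\kappa_0},\qquad h=\frac1{2\nu+q},\qquad\Delta=\frac{54\epsilon}{\kappa_0h}.$$
Then $H_0/4\le h\le H_0/2$ and $\Delta\le\tau$.

The states are a hub $s_0$ and $u_i,v_i,w_i$ for $1\le i\le G$. The rewards and the *ideal rows* are the same for all actions:

| State | Reward | Ideal row |
|---|---|---|
| $u_i$ | $0$ | $q$ on $s_0$, $\nu$ on $w_i$, the rest on $u_i$ |
| $v_i,\ w_i$ | $1$ | $q$ on $s_0$, $\nu$ on $u_i$, the rest on $v_i$ |
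| $s_0$ | $1/2$ | $q$ spread uniformly over all $u_i$ and $v_i$, the rest on $s_0$ |

Let $\bar V$ equal $-h/2$ at each $u_i$, $h/2$ at each $v_i$ and $w_i$, and $0$ at $s_0$. It solves the non-robust Bellman equation of the ideal rows with gain $1/2$. Put $\bar Q(s,a)=\bar V(s)$.

In case (i), the nominal rows of the null instance are the ideal rows. In case (ii), we also shift mass $\theta$ from $u_i$ to $w_i$ in every nominal row of $u_i$. We then take radius $1$, cost $1/\theta$ between $u_i$ and $w_i$, and cost $1/\tau'$ between all other pairs, where $\tau'=\min\{\tau,\theta/4\}$. The $l$-th roots of these costs form an ultrametric with the stated values of $\theta$ and $\Lambda$. We call moves of cost $1/\tau'$ *far*.

For each pair $(i,a)$, the alternative instance shifts a further mass $\Delta$ from $u_i$ to $w_i$ in row $(u_i,a)$. We make this shift in both the nominal and the ideal row. At least $1/4$ of the nominal mass remains on $u_i$. All nominal chains are irreducible and aperiodic, and every ideal row belongs to its uncertainty set.

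**Worst-case rows.** Suppose that $\|V-\bar V\|\le h/10$. We claim:

- **(a)** In every instance, each row set has a minimizer against $V$ within TV distance $\tau$ of its ideal row.
- **(b)** In row $(u_i,a)$, the support function at $V$ is larger under the alternative $(i,a)$ than under the null, by at least $\Delta h/2$.

Note that $V(w_i)-V(u_i)\ge0.9h$. In case (i), claim (a) follows from $\delta\le\tau$. For contamination, the increase in (b) is $(1-\delta)\Delta(V(w_i)-V(u_i))$. For TV, $w_i$ has the largest value in the support of the row and has mass at least $\delta$. The adversary removes mass $\delta$ from it in both instances, so the increase is $\Delta(V(w_i)-V(u_i))$.

In case (ii), moving mass from $w_i$ to $u_i$ lowers the value by at least $0.9\theta h$ per unit of budget. A far move lowers it by at most $1.1\tau'h<0.9\theta h$ per unit, and a move from $u_i$ to $w_i$ raises it. In a row of $u_i$, the adversary therefore spends its whole budget returning mass $\theta$ to $u_i$. This produces the ideal row and proves (b). The other rows put no mass on any $w_i$. Only far moves are useful there, and they carry total mass at most $\tau'$. This proves (a).

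**Parameters of the instances.** Every admissible row puts mass at least $q-\tau\ge1/\kappa_0$ on $s_0$. Hence $t_{\rm mix}\le2\kappa_0$. By Lemma 4.1, $\mathbf T$ contracts the span by the factor $1-1/\kappa_0$. The solution is thus unique up to constants, and $\kappa\le\kappa_0$.

By (a), the entries of $\mathbf T\bar Q-\bar Q-\frac12\mathbf 1$ lie in $[-\tau h,\Delta h]$. Therefore
$$\|Q^*-\bar Q\|\le2\kappa_0\tau h=h/10 .$$
In particular $H\le H_0$, and (a) and (b) apply to the optimal value function of every instance.

**Separation.** Use superscripts $0$ and $1$ for the null and the alternative $(i,a)$. Put
$$Z=V^1-V^0,\qquad\eta=\|Q^1-Q^0\|\ge\|Z\|,\qquad\phi=g^1-g^0 .$$
The states $v_i$ and $w_i$ have identical rows and rewards, so $Z(v_i)=Z(w_i)$. The null solution does not depend on the action.

For any row set, the support function at $V^1$ minus that at $V^0$ lies between $p^1Z$ and $p^0Z$, where $p^k$ is a minimizer against $V^k$. Subtract the two Bellman equations at action $a$, using $V^1(u_i)\ge Q^1(u_i,a)$. By (a), (b) and $\Delta\le\tau$,
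$$\begin{aligned}
\phi+Z(u_i)&\ge(1-\nu)Z(u_i)+\nu Z(v_i)-(q+2\tau)\eta+\Delta h/2,\\
\phi+Z(v_i)&\ge\nu Z(u_i)+(1-\nu)Z(v_i)-(q+\tau)\eta,\\
\phi+Z(s_0)&\le Z(s_0)+(q+\tau)\eta .
\end{aligned}$$
Add the first two inequalities and use the third to bound $\phi$. This gives
$$\Delta h/2\le(4q+5\tau)\eta\le9\eta/\kappa_0,$$
so $\eta\ge3\epsilon$.

**Information.** The event $\{\|\hat Q-Q^0\|\le\epsilon\}$ has probability at least $3/4$ under the null and at most $1/4$ under each alternative. The null and the alternative $(i,a)$ differ in one row. Bounding the KL divergence of that row by its $\chi^2$ divergence gives
$$\mathrm{KL}\le\frac{\Delta^2}{\tilde P^1(w_i\mid u_i,a)}+\frac{\Delta^2}{\tilde P^1(u_i\mid u_i,a)}\le\frac{10\Delta^2}{\nu+\theta},$$
where in case (i) we used $\theta\le\nu$.

By Lemma C.3, the expected number of queries to $(u_i,a)$ under the null is at least $(\nu+\theta)/(20\Delta^2)$. Summing over the $GA\ge SA/4$ pairs and substituting $\Delta$ proves the theorem. ∎

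## B Missing Proofs for Section 5

### B.1 Proof of Theorem 5.1

If $K<H$, the first bound is trivial, and the hypothesis of the second does not hold. So assume $K\ge H$ and work on $\mathcal E$.

Consider the last epoch, for which $\hat\pi$ is greedy with respect to $y$. Put
$$f=\mathbf Ty+\xi-y,\qquad\chi=\rho+e_{J-1}/K .$$
By (2), (16) and (17), we have $g^*\le\max f+C\chi$ and $\|f\|\le C\chi$.

Repeat Step 3 of Appendix A.2.4 with $\mathbf F=\mathbf T^{\hat\pi}$ in Lemma A.3. This gives a vector $u'$ with
$$\mathbf T^{\hat\pi}(y+u')-(y+u')=f+u'/H,\qquad\|u'\|_\infty/H\le C\chi .$$
By (2), $g^{\hat\pi}(s)\ge\min f-C\chi$. Hence $g^*-g^{\hat\pi}(s)\le C\chi$.

Step 1 gives $e_{J-1}\le2H$, and $\rho\le H\sqrt{2\iota/n}\le H/K$. This proves the first bound. If $n\ge C\Lambda^2\kappa^2\iota^5$, then (18) gives $e_{J-1}\le C\kappa\rho\le CK\rho$, which proves the second. The sample complexity follows by taking the smaller of the two resulting values of $n$. ∎

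## C Some Auxiliary Lemmas for the Proofs

**Lemma C.1 (Hoffman [14]).** Let $\mathcal C$ be a polyhedron in a finite-dimensional normed space, and let $\Phi$ be an affine map with a zero in $\mathcal C$. There is a finite $L$ such that every $z\in\mathcal C$ is within distance $L\|\Phi(z)\|$ of $\mathcal C\cap\Phi^{-1}(0)$.

**Lemma C.2 (Bernstein and Hoeffding).** Let $\hat P$ be the empirical distribution of $m$ independent samples from $P$. Let $f$ be fixed and $t\ge1$. With probability at least $1-2e^{-t}$,
$$|(\hat P-P)f|\le\sqrt{\frac{2\operatorname{Var}_P(f)\,t}m}+\frac{2\|f\|t}{3m}.$$
Moreover, $(\mathbb E|(\hat P-P)f|^t)^{1/t}\le C\|f\|\sqrt{t/m}$.

**Lemma C.3 (consequence of Lemma 1 in [15]).** Suppose two instances differ in a single row, where their distributions $P^0$ and $P^1$ are mutually absolutely continuous. Let $N$ be the number of queries that an adaptive, almost surely terminating algorithm makes to that row. If an event determined by its output has probability at least $3/4$ under the first instance and at most $1/4$ under the second, then
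$$\mathbb E_0[N]\;\mathrm{KL}(P^0\,\|\,P^1)\ge\tfrac12\log3>\tfrac12 .$$
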